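\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pj}{\operatorname{Proj}}
\newcommand{\Nash}{\operatorname{Nash}}

\title{A Short Proof of the Approximate Nash Property\\ for Finite Space Mean-Field Type Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao, Shen and Lauri\`ere showed that an equilibrium of a finite space mean-field type game is an $O(N^{-1/2})$-Nash equilibrium between coalitions of $N$ agents. We give a short, self-contained proof that never compares the finite population with the limiting trajectory. Shifting the index in one series expresses the payoff error exactly as a discounted sum of one-step sampling errors. A variance bound and a Lipschitz bound then finish the proof. The hypotheses are unchanged, and the estimate is sharper: it does not depend on the number of actions and grows only as the square root of the number of states. We also treat unrestricted deviations and give a direct proof of the same authors' discretization bound for Nash Q-learning.
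\end{abstract}

\section{Introduction}

A mean-field type game (MFTG) models competition between a few very large teams by replacing each team with a probability distribution~\cite{tembine}. The model is useful only if its equilibria remain nearly stable when the teams are finite. For discounted games on finite spaces, Shao, Shen and Lauri\`ere~\cite[Theorem 2.4]{ssl} established this with an explicit rate.

Their proof propagates an error through time. It estimates the initial empirical distribution, then the empirical state-action distribution, with separate cases for occupied and empty states. It then derives and solves a recursion for the distance to the limiting flow, and inserts the solution in the payoffs. Related results have been proved by estimating the error at each reward time~\cite{gu,mondal}, or by comparing a finite-population dynamic program with its limit~\cite{aa,mp,skm}.

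We use neither an error recursion nor a finite-population dynamic program. The mean-field value $V$ of a policy profile satisfies $R=V-\gamma V\circ F$, where $R$ and $F$ are the mean-field reward and transition map. Since $R$ is also the exact expected reward of a finite coalition, this formula can be substituted directly in the finite-population payoff. What remains is the sampling error of each single step, and during a single step the agents are independent. The substitution is the device behind the simulation and performance difference lemmas of reinforcement learning~\cite{ks,kl}.

\medskip\noindent{\bf Main contributions.}
\begin{enumerate}
\item We prove the approximate Nash theorem of~\cite{ssl} from one identity and two elementary estimates, with a sharper bound (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}, and it invokes no outside result.
\item We extend the argument to deviations that are not Lipschitz, Markov or symmetric (Proposition~\ref{prop:all}).
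\item We prove the discretization bound of~\cite{ssl} without the convergence theorem for Nash Q-learning (Theorem~\ref{thm:Q}).
\end{enumerate}

Section~\ref{sec:model} sets up the games and states the main theorem. Section~\ref{sec:Q}, which the main theorem does not use, concerns Nash Q-learning. Section~\ref{sec:conclusion} compares our proof with earlier ones. Full proofs follow in the appendices.

\section{Definition of the model}\label{sec:model}

\subsection{Finite-population $m$-coalition game}

Coalition $i\in[m]$ has $N_i$ agents, a finite state space $S^i$ and a finite action space $A^i$. As in~\cite[Appendix A]{ssl}, we equip $\bar S=\prod_k\Delta(S^k)$ with the distance
\[
d(\mu,\nu)=\max_{k\in[m]}\|\mu^k-\nu^k\|_1 .
\]
The data are transition probabilities $p^i(\cdot|x,a,\mu)\in\Delta(S^i)$, rewards $r^i(x,a,\mu)\in\mathbb R$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu_0\in\bar S$. A {\bf policy} for coalition $i$ is a map $\pi^i:S^i\times\bar S\to\Delta(A^i)$.

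Agent $j$ of coalition $i$ has state $x^{ij}_t$. We denote the empirical distributions by
\[
\xi_t=(\xi^1_t,\dots,\xi^m_t),\qquad \xi^i_t=\frac1{N_i}\sum_{j=1}^{N_i}\delta_{x^{ij}_t}.
\]
The initial states are independent, with $x^{ij}_0\sim\mu^i_0$. At time $t$, given the past, the agents independently draw $a^{ij}_t\sim\pi^i(\cdot|x^{ij}_t,\xi_t)$ and then $x^{ij}_{t+1}\sim p^i(\cdot|x^{ij}_t,a^{ij}_t,\xi_t)$. Under the profile $\pi=(\pi^1,\dots,\pi^m)$, coalition $i$ receives
\[
J^{i,\bar N}(\pi)=\EE\sum_{t\ge0}\gamma^t\,\frac1{N_i}\sum_{j=1}^{N_i}r^i(x^{ij}_t,a^{ij}_t,\xi_t).
\]

\subsection{Mean-field type game}

In the MFTG, each coalition is represented by one agent $(x^i_t,a^i_t)$. She follows the same rules, with $\xi_t$ replaced by the vector $\mu_t$ of the laws of $x^1_t,\dots,x^m_t$. The payoff is $J^i(\pi)=\EE\sum_{t\ge0}\gamma^t r^i(x^i_t,a^i_t,\mu_t)$. Let $\Pi^i$ be the set of admissible policies of coalition $i$.

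\begin{definition}[Nash equilibrium]
A profile $\pi_*\in\prod_i\Pi^i$ is a {\bf Nash equilibrium} of the MFTG if $J^i(\tilde\pi^i;\pi_*^{-i})\le J^i(\pi_*)$ for every $i$ and every $\tilde\pi^i\in\Pi^i$.
\end{definition}

We keep the hypotheses of~\cite{ssl}.

\begin{assumption}\label{assm:lip}
For all $i\in[m]$, $x\in S^i$, $a\in A^i$ and $\mu,\nu\in\bar S$:\\
{\bf (a)} $|r^i(x,a,\mu)|\le C_r$ and $|r^i(x,a,\mu)-r^i(x,a,\nu)|\le L_r\,d(\mu,\nu)$;\\
{\bf (b)} $\|p^i(\cdot|x,a,\mu)-p^i(\cdot|x,a,\nu)\|_1\le L_p\,d(\mu,\nu)$;\\
{\bf (c)} $\|\pi^i(\cdot|x,\mu)-\pi^i(\cdot|x,\nu)\|_1\le L_\pi\,d(\mu,\nu)$ for every $\pi^i\in\Pi^i$.
\end{assumption}

Set
\[
K=1+L_\pi+L_p,\qquad L=L_r+C_r(1+L_\pi),\qquad
\lambda=\frac{L}{1-\gamma K},\qquad
\eta=\Big(\sum_{k=1}^m\frac{|S^k|}{N_k}\Big)^{1/2}.
\]

\begin{theorem}[Approximate Nash equilibrium]\label{thm:main}
Let Assumption~\ref{assm:lip} hold, let $\gamma K<1$, and let $\pi_*$ be a Nash equilibrium of the MFTG. Then, for every $i\in[m]$,
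\begin{equation}\label{eq:main}
\sup_{\tilde\pi^i\in\Pi^i}J^{i,\bar N}(\tilde\pi^i;\pi_*^{-i})\le J^{i,\bar N}(\pi_*)+\frac{2\lambda\eta}{1-\gamma}.
\end{equation}
\end{theorem}

With $C=2\lambda\sqrt m/(1-\gamma)$, the error term is at most
\[
C\max_k\sqrt{|S^k|/N_k}\ \le\ C\max_k|S^k|\sqrt{|A^k|}/\sqrt{N_k}.
\]
The right-hand side is the bound of~\cite[Theorem 2.4]{ssl}.

\begin{proof}[Proof (sketch)]
Fix a profile, and let $V(\mu)$ be the mean-field payoff of coalition $i$ from the initial distribution $\mu$. Let $\rho_t$ be the mean of $\xi_t$ given the states at time $t-1$, with $\rho_0=\mu_0$. An index shift gives
\[
J^{i,\bar N}-J^i=\sum_{t\ge0}\gamma^t\,\EE\big[V(\xi_t)-V(\rho_t)\big].
\]
Each expectation has absolute value at most $\lambda\eta$, because $\EE\,d(\xi_t,\rho_t)\le\eta$ and $V$ is $\lambda$-Lipschitz. Appendix~\ref{app:main} gives the complete proof.
\end{proof}

The proof in~\cite{ssl} applies (c) to the deviation as well as to the equilibrium, and Theorem~\ref{thm:main} follows this reading. One could instead impose (c) on the equilibrium alone and allow all deviations in both games. That version also holds.

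\begin{proposition}[Unrestricted deviations]\label{prop:all}
Assume (a), (b) and $\gamma K<1$. Suppose that the policies $\pi^k_*$ satisfy the inequality in (c), and that $J^i(\tilde\pi^i;\pi_*^{-i})\le J^i(\pi_*)$ for every policy $\tilde\pi^i$. Then~\eqref{eq:main} holds with the supremum taken over all strategies that choose the joint action of coalition $i$ as a randomized function of the current states and all earlier states and actions.
\end{proposition}

The proof is in Appendix~\ref{app:all}.

\begin{remark}[The constant]\label{rem:constant}
The statement in~\cite{ssl} leaves implicit that $C$ depends on $m$ and $\gamma$. Both dependences are necessary. Take $S^i=A^i=\{0,1\}$, $N_i=n$, uniform $\mu^i_0$, states that never change, policies that ignore $\mu$, and $r^i(x,a,\mu)=a\,d(\mu,\mu_0)$. Then $C_r=L_r=1$ and $L_p=L_\pi=0$. All mean-field payoffs vanish, so always playing $0$ is an equilibrium. A finite coalition that switches to $1$ gains $\EE\,d(\xi_0,\mu_0)/(1-\gamma)$. This is unbounded as $\gamma\to1$. It tends to $1/(1-\gamma)$ as $m\to\infty$, for every fixed $n$, since with probability tending to one some coalition starts with all its agents in the same state.
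\end{remark}

\subsection{Reformulation with mean-field MDPs}

Fix a profile $\pi$ and a coalition $i$. Define $R:\bar S\to\mathbb R$ and $F=(F^1,\dots,F^m):\bar S\to\bar S$ by
\begin{equation}\label{eq:RF}
R(\mu)=\sum_{x,a}\mu^i(x)\pi^i(a|x,\mu)\,r^i(x,a,\mu),\qquad
F^k(\mu)=\sum_{x,a}\mu^k(x)\pi^k(a|x,\mu)\,p^k(\cdot|x,a,\mu).
\end{equation}
By the definition of the MFTG, $\mu_{t+1}=F(\mu_t)$ and $J^i(\pi)=V(\mu_0)$, where
\begin{equation}\label{eq:V}
V=\sum_{t\ge0}\gamma^t\,R\circ F^{\circ t},\qquad\text{so that}\qquad R=V-\gamma\,V\circ F .
\end{equation}
Here $F^{\circ t}$ is the $t$-th iterate of $F$. A {\bf mean-field action} $u^k\in\bar A^k=\Delta(A^k)^{S^k}$ is a policy that ignores $\mu$. For a profile $u=(u^1,\dots,u^m)$ of such actions, we write the maps~\eqref{eq:RF} as $\bar r^i(\mu,u^i)$ and $\bar F(\mu,u)$.

\section{Nash Q-learning}\label{sec:Q}

\subsection{Discretized MFTG}

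In this section, as in~\cite[Section 3]{ssl}, $\bar S$, the spaces $\bar A^k$ and their products carry the $\ell^1$ distance. Let $\check S\subset\bar S$ and $\check A^k\subset\bar A^k$ be finite grids with covering radii at most $\epsilon_S$ and $\epsilon_A$. Put $\check A=\prod_k\check A^k$, and let $\pj$ select nearest grid points. At step $t$, the algorithm visits a grid point $z_t=(s_t,u_t)$, observes $s'_t=\pj\bar F(z_t)$, and changes one entry of each player's table:
\[
\check Q^i_{t+1}(z_t)=(1-\alpha_t)\check Q^i_t(z_t)+\alpha_ty^i_t,\qquad
y^i_t=\bar r^i(s_t,u^i_t)+\gamma\Nash\check Q^i_t(s'_t).
\]
Here $\Nash\check Q^i_t(s)$ is the payoff of player $i$ at a selected equilibrium of the stage game $(\check Q^k_t(s,\cdot))_k$.

\subsection{Nash Q-learning analysis}

The discretization analysis in~\cite{ssl} concerns globally optimal equilibria, at which every player gets her largest stage payoff. We use the corresponding selection rule.

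\begin{assumption}\label{assm:Q}
{\bf (a)} $\alpha_t\in[0,1]$, and $\sum_{t:z_t=z}\alpha_t=\infty$ for every grid point $z$.\\
{\bf (b)} The selected equilibria are globally optimal: $\Nash\check Q^i_t(s)=\max_{u\in\check A}\check Q^i_t(s,u)$.\\
{\bf (c)} $\bar r^i$ and $\bar F$ are Lipschitz with constants $L_{\bar r}$ and $L_{\bar F}$.
\end{assumption}

\begin{theorem}[Discretization error, cf.\ {\cite[Theorem 3.2]{ssl}}]\label{thm:Q}
Let Assumption~\ref{assm:Q} hold. Let $v$ be the value of a profile for player $i$, and put $Q(s,u)=\bar r^i(s,u^i)+\gamma v(\bar F(s,u))$. Suppose that $v$ is $L_v$-Lipschitz and that the profile is globally optimal, so that $v(s)=\max_uQ(s,u)$. Then, for every $\epsilon>0$ and all large $t$,
\[
\sup_{s,u}\big|\check Q^i_t(\pj(s,u))-Q(s,u)\big|\le\epsilon+C_1\epsilon_A+C_2\epsilon_S,
\]
where $C_1=(L_{\bar r}+\gamma mL_vL_{\bar F})/(1-\gamma)$ and $C_2=\gamma L_v/(1-\gamma)+L_{\bar r}+\gamma L_vL_{\bar F}$.
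\end{theorem}

The constants are those of~\cite{ssl}. The proof in Appendix~\ref{app:Q} compares the iterates directly with $Q$. It therefore needs no equilibrium of the discretized game, no uniqueness, and no appeal to the convergence theorem of~\cite{hw}.

\section{Conclusion}\label{sec:conclusion}

\noindent{\bf Summary.}
The approximate Nash property follows from an index shift, the variance of a sum of independent indicators, and the Lipschitz continuity of an explicit series. Compared with~\cite{ssl}, the proof dispenses with the state-action distributions, the case distinction on occupied states, the separate initial estimate and the error recursion. It also avoids two steps of that argument that need repair. The transition formula used there for the empirical distribution holds only in conditional mean. A maximum over coalitions is also exchanged with an expectation, which loses the dependence on $m$ seen in Remark~\ref{rem:constant}.

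\medskip\noindent{\bf Related works.}
The closest arguments are those of Mondal, Aggarwal and Ukkusuri~\cite{mondal} and of Subramanian, Kumar and Mahajan~\cite{skm}. For a single coalition, \cite[Theorem 2]{mondal} already has the constants $K$ and $L$ and the rate $\sqrt{|S|/N}$. That proof uses a concentration estimate for the rewards and a separate telescoping sum for each reward time, built from multi-step reward functions. Here the rewards cancel exactly, and one function and one sum suffice. For Markov perfect equilibria of finite-horizon games among teams, \cite[Theorem 4]{skm} already bounds the error by Lipschitz constants of values times one-step sampling errors. It assumes that the values are Lipschitz, reduces the finite game to a Markov game between virtual players, and imports a Wasserstein concentration bound. Our proof needs none of these. The dynamic programming comparisons in~\cite{aa,mp} are in the same spirit, but work with the optimal value of the finite system, which we never introduce. Several of these papers allow features absent here, such as a global state or common noise.

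The individual ingredients of our proof are classical. Besides its use in~\cite{ks,kl}, the index shift is a discounted analogue of the generator comparison in~\cite{ying}. Lipschitz bounds for value functions are treated in~\cite{hinderer}. The variance estimate is the one that~\cite{ssl}, following~\cite{guan}, applies at time zero. Representing an asymmetric deviation by a symmetric one is also an idea of~\cite{guan}. Section~\ref{sec:Q} uses the quantization of~\cite{clt}, Littman's observation that globally optimal updates are maximizations~\cite{littman}, and the usual argument for asynchronous contractions~\cite{bt}.

\medskip\noindent{\bf Limitations and future directions.}
As in~\cite{ssl}, the existence of a Lipschitz equilibrium is assumed. Theorem~\ref{thm:Q} does not address the saddle-point selection rule of~\cite{hw}. In Theorem~\ref{thm:main}, the condition $\gamma K<1$ serves only to make $V$ Lipschitz, so any other uniform Lipschitz bound on the values could replace it.

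\appendix

\section{Proof of the Approximate Nash Property}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and any admissible profile $\pi$, and take $R,F,V$ from~\eqref{eq:RF} and~\eqref{eq:V}. Put $\rho_0=\mu_0$ and $\rho_{t+1}=F(\xi_t)$.

\smallskip\noindent{\bf Step 1: the identity.}
Given the states at time $t$, the expected average reward of coalition $i$ is $R(\xi_t)$, which equals $V(\xi_t)-\gamma V(\rho_{t+1})$ by~\eqref{eq:V}. Since $V$ is bounded and $V(\rho_0)=J^i(\pi)$, shifting the index gives
\begin{equation}\label{eq:identity}
J^{i,\bar N}(\pi)=\sum_{t\ge0}\gamma^t\,\EE\big[V(\xi_t)-\gamma V(\rho_{t+1})\big]
=J^i(\pi)+\sum_{t\ge0}\gamma^t\,\EE\big[V(\xi_t)-V(\rho_t)\big].
\end{equation}

\smallskip\noindent{\bf Step 2: the sampling error.}
Condition on the states at time $t-1$, or on nothing if $t=0$. Then $\xi^k_t(x)$ is an average of $N_k$ independent indicators and has mean $\rho^k_t(x)$. The variance of an indicator is at most its mean, so $\xi^k_t(x)$ has conditional variance at most $\rho^k_t(x)/N_k$. By Cauchy--Schwarz,
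\[
\big(\EE\,d(\xi_t,\rho_t)\big)^2\le\sum_k\EE\|\xi^k_t-\rho^k_t\|_1^2
\le\sum_k|S^k|\sum_{x\in S^k}\EE\big(\xi^k_t(x)-\rho^k_t(x)\big)^2\le\eta^2 .
\]

\smallskip\noindent{\bf Step 3: $V$ is $\lambda$-Lipschitz.}
Each summand in~\eqref{eq:RF} has three factors. Replace $\mu$ by $\nu$ in one factor at a time. The first two factors are probability weights, and $|r^i|\le C_r$ and $\|p^k(\cdot|x,a,\mu)\|_1=1$, so Assumption~\ref{assm:lip} gives
\[
|R(\mu)-R(\nu)|\le(C_r+C_rL_\pi+L_r)\,d(\mu,\nu),\qquad
\|F^k(\mu)-F^k(\nu)\|_1\le(1+L_\pi+L_p)\,d(\mu,\nu).
\]
Thus $R$ is $L$-Lipschitz and $F$ is $K$-Lipschitz. The series~\eqref{eq:V} therefore has Lipschitz constant at most $\sum_t\gamma^tLK^t=\lambda$.

\smallskip
Inserting Steps 2 and 3 in~\eqref{eq:identity} yields
\begin{equation}\label{eq:uniform}
|J^{i,\bar N}(\pi)-J^i(\pi)|\le b:=\frac{\lambda\eta}{1-\gamma}
\end{equation}
for every admissible $\pi$. Hence, for every $\tilde\pi^i\in\Pi^i$,
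\[
J^{i,\bar N}(\tilde\pi^i;\pi_*^{-i})\le J^i(\tilde\pi^i;\pi_*^{-i})+b\le J^i(\pi_*)+b\le J^{i,\bar N}(\pi_*)+2b.\qedhere
\]
\end{proof}

The same proof covers time-dependent policies: use the value $V_t$ from time $t$, which satisfies $R_t=V_t-\gamma V_{t+1}\circ F_t$.

\section{Unrestricted Deviations}\label{app:all}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
For $u\in\bar A^i$, let $R_u,F_u$ be the maps~\eqref{eq:RF} for the profile $(u;\pi_*^{-i})$. Define
\[
W(\mu)=\sup_{u_0,u_1,\ldots\in\bar A^i}\ \sum_{t\ge0}\gamma^tR_{u_t}(\nu_t),
\qquad\text{where }\nu_0=\mu,\quad \nu_{t+1}=F_{u_t}(\nu_t).
\]
A mean-field action satisfies the inequality in (c) trivially. By Step 3, each series is $\lambda$-Lipschitz in $\mu$, and so is the bounded function $W$. Separating the first term gives
\begin{equation}\label{eq:W}
W(\mu)=\sup_{u\in\bar A^i}\big\{R_u(\mu)+\gamma W(F_u(\mu))\big\}.
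\end{equation}
Given $\delta>0$, choose for each $\mu$ an action within $\delta$ of this supremum. By continuity and compactness, the choice can be constant on each cell of a finite Borel partition of $\bar S$. It defines a policy $\tilde\pi^i$, and summing along its flow gives $J^i(\tilde\pi^i;\pi_*^{-i})\ge W(\mu_0)-\delta/(1-\gamma)$. Letting $\delta\to0$ shows that $W(\mu_0)\le J^i(\pi_*)$.

Now let the finite coalition $i$ use any strategy. Let $u_t(\cdot|x)$ be the empirical distribution of the actions taken at time $t$ by its agents in state $x$, or the uniform distribution if there are none. Put $\rho_0=\mu_0$ and $\rho_{t+1}=F_{u_t}(\xi_t)$. The coalition's average reward is exactly $R_{u_t}(\xi_t)$, which is at most $W(\xi_t)-\gamma W(\rho_{t+1})$ by~\eqref{eq:W}. Given the states and the actions of coalition $i$ at time $t$, the next states are independent and $\xi_{t+1}$ has mean $\rho_{t+1}$. So Step 2 still applies, and the index shift of Step 1 bounds the payoff by
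\[
W(\mu_0)+\sum_{t\ge0}\gamma^t\,\EE\big[W(\xi_t)-W(\rho_t)\big]\le J^i(\pi_*)+b\le J^{i,\bar N}(\pi_*)+2b .
\]
The last inequality is~\eqref{eq:uniform} for the Lipschitz profile $\pi_*$.
\end{proof}

\section{Analysis of Discretized Nash Q-learning}\label{app:Q}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Put $B=L_{\bar r}+\gamma mL_vL_{\bar F}$ and $D=L_{\bar r}+\gamma L_vL_{\bar F}$. By the Lipschitz hypotheses, projecting the actions changes $Q$ by at most $B\epsilon_A$, and projecting the state changes it by at most $D\epsilon_S$. In particular, $|\max_{u\in\check A}Q(s,u)-v(s)|\le B\epsilon_A$.

Let $e_t$ be the maximum of $|\check Q^i_t-Q|$ over the grid, and let $\delta=\gamma(B\epsilon_A+L_v\epsilon_S)$. Then
\[
|y^i_t-Q(z_t)|=\gamma\Big|\max_{u\in\check A}\check Q^i_t(s'_t,u)-v(\bar F(z_t))\Big|\le\gamma e_t+\delta .
\]
By induction, $e_t\le\max\{e_0,\delta/(1-\gamma)\}$, so $e=\limsup_te_t$ is finite.

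Fix $T$ and a grid point $z$. For $t\ge T$, the entry $\check Q^i_t(z)$ is a convex combination of $\check Q^i_T(z)$ and the targets used at $z$ from time $T$ on. The weight of $\check Q^i_T(z)$ is $\prod_{T\le n<t,\,z_n=z}(1-\alpha_n)$, which tends to zero by Assumption~\ref{assm:Q}(a). Since the grid is finite, $e\le\gamma\sup_{t\ge T}e_t+\delta$. Letting $T\to\infty$ gives $e\le\delta/(1-\gamma)$.

Passing from $\pj(s,u)$ to $(s,u)$ adds at most $B\epsilon_A+D\epsilon_S$, and
\[
\frac{\delta}{1-\gamma}+B\epsilon_A+D\epsilon_S=C_1\epsilon_A+C_2\epsilon_S.\qedhere
\]
\end{proof}

\end{document}
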